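\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\title{On the maximum overlap time in the $M/G/1$ queue under a Farlie-Gumbel-Morgenstern copula: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stable $M/G/1$ queue in which each service time has a density and is tied to the next interarrival time by a Farlie-Gumbel-Morgenstern copula. We give a short proof of Dimitriou's formula for the transform of the steady-state maximum overlap time, including the uniqueness of the root on which it depends. The proof uses no complex analysis: the root exists by the intermediate value theorem, and it is unique in the right half-plane because a linear polynomial has only one zero. We also obtain the mean, for which the expression in the original statement needs a correction.
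\end{abstract}

\noindent\textbf{Keywords}: Single-server queue, overlap time, Lindley's recursion, Farlie-Gumbel-Morgenstern copula

\section{Introduction}
The time that two customers spend together in a queue measures their exposure to one another, for instance to an infection. The maximum overlap time of a customer is the longest such time over all other customers. It was studied in \cite{palomo} for the $M/M/1$ queue and in \cite{boxpen} for the $G/G/1$ queue. Dimitriou \cite[Theorem 2]{dim} found its Laplace-Stieltjes transform (LST) for the $M/G/1$ queue in which service and interarrival times are coupled by a Farlie-Gumbel-Morgenstern (FGM) copula.

The main difficulty in that theorem is to show that a transcendental equation has exactly one root in the open right half-plane. In \cite{dim} this is done with Klimenok's modification \cite{klimenok} of Rouch\'e's theorem. That argument needs an estimate on a limiting contour, and a derivative condition at the origin, where a second root lies on the contour. Two unknown constants are then found from a linear system. Rouch\'e-type arguments also underlie the earlier study \cite{cossette} of the dual risk model, whose ruin probability is the tail of the present waiting time, and the study \cite{badila} of queues with matrix-exponential dependence.

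\subsection{Our contribution}
For the stable queue described below, this note offers the following.
\begin{itemize}
\item We remove the root count. Lindley's recursion gives an identity $h(s)w^*(s)=L(s)$, in which $h$ is explicit, $w^*$ is the LST of the waiting time and $L$ is linear. A change of sign gives one real zero of $h$, and this zero determines $L$. The identity then yields the transform and both constants, and it shows that $h$ has no other zero, real or complex, in the right half-plane.
\item We obtain both factors of the overlap transform from a single one-dimensional integral.
\item We correct the mean. For a nonzero copula parameter and service times of finite variance, the expression printed in \cite[Theorem 2]{dim} is incorrect. The right expression is shorter, and shows that positive dependence puts the mean below its value under independence.
\end{itemize}

The ingredients are classical. Transforming Lindley's recursion \cite{lindley} is the usual first step, and it is taken in \cite{dim} too. Feller \cite[Chapter XII]{feller} treats random walks with one exponential tail by elementary means; see \cite{bauer} for a lattice version. That the zeros in one half-plane belong to one factor is the principle of the Wiener-Hopf method \cite{smith}. Our point is that in this model the relevant factor can be read off the recursion, so that no factorization theorem is needed either.

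We now fix the model. Customers are served in order of arrival, and the first one finds the system empty. Customer $n$ has waiting time $W_n$, service time $S_n$ and maximum overlap time $M_n$, and the next customer arrives $A_n$ time units later. The pairs $(S_n,A_n)$ are independent copies of $(S,A)$. Here $A\sim\exp(\lambda)$, while $S$ has density $f_S$, distribution function $F_S=1-\bar F_S$ and LST $\phi_S$. We assume $\rho:=\lambda E(S)<1$. The FGM copula with parameter $\theta\in[-1,1]$ has density $1+\theta(1-2u_1)(1-2u_2)$. With $g=f_S(1-2F_S)$, the density of $(S,A)$ is therefore
\begin{equation}\label{dens}
f_{S,A}(y,x)=\big(f_S(y)-\theta g(y)\big)\,\lambda e^{-\lambda x}+\theta g(y)\,2\lambda e^{-2\lambda x}.
\end{equation}
Let $g^*$ be the Laplace transform of $g$, and put
\[
\Gamma(s)=\int_0^\infty e^{-sy}F_S(y)\bar F_S(y)\,dy,\qquad
B(s)=1-\lambda\int_0^\infty e^{-sy}\bar F_S(y)\,dy .
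\]
Both functions are continuous on $\mathrm{Re}(s)\ge0$, because $E(S)<\infty$. Since $g=(F_S\bar F_S)'$, integration by parts gives
\begin{equation}\label{parts}
g^*(s)=s\Gamma(s),\qquad \lambda-s-\lambda\phi_S(s)=-sB(s).
\end{equation}

Section \ref{max} contains the theorem, its proof and the comparison with the printed mean. Section \ref{min} deduces the minimum overlap time, and Section \ref{num} gives an example.

\section{The maximum overlap time}\label{max}
We start from the decomposition of \cite[Lemma 2.2]{boxpen} and the steady-state equation of \cite{lindley}. Their standard proofs are included to keep the note self-contained.

\begin{lemma}\label{dec}
The sequences $W_n$ and $M_n$ converge in distribution to finite random variables $W$ and $M_\infty$. With $W$ independent of $(S,A)$,
\[
W\overset{d}{=}[W+S-A]^+,\qquad M_\infty\overset{d}{=}W+[S-A]^+ .
\]
\end{lemma}
\begin{proof}
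Put $X_n=S_n-A_n$, so that $W_{n+1}=[W_n+X_n]^+$. Customers leave in the order in which they arrive, so customer $n\ge2$ overlaps longest with customer $n-1$ or $n+1$. These two overlaps are $W_n$ and $W_{n+1}$, whence $M_n=\max(W_n,W_{n+1})=W_n+[X_n]^+$. Iterating the recursion and reversing $X_1,\dots,X_n$ shows that $W_{n+1}$ has the law of $\max_{0\le j\le n}(X_1+\dots+X_j)$. As $E(X_1)<0$, this maximum increases to a finite limit by the strong law of large numbers. Since $W_n$ is independent of $X_n$, both identities pass to the limit.
\end{proof}

\medskip
Write $w^*(s)=E(e^{-sW})$ and $m^+(s)=E(e^{-sM_\infty})$, and set
\begin{gather*}
a=\phi_S(\lambda)-\theta g^*(\lambda),\qquad b=\theta g^*(2\lambda),\qquad
k(s)=\frac{\lambda\phi_S(s)}{\lambda-s}-\frac{\theta\lambda s\,g^*(s)}{(\lambda-s)(2\lambda-s)},\\
D(s)=(2\lambda-s)\big(\lambda-s-\lambda\phi_S(s)\big)+\lambda\theta s\,g^*(s).
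\end{gather*}
Thus $D(s)=(\lambda-s)(2\lambda-s)(1-k(s))$ for $s\ne\lambda,2\lambda$.

\begin{theorem}\label{main}
Let $(S,A)$ have density \eqref{dens}, with $\theta\in[-1,1]$ and $\rho<1$. Then $D$ has exactly one zero $\tau_1$ in $\mathrm{Re}(s)>0$, and it is real. If $\theta\neq0$, then $\tau_1$ is also the unique root of $k(s)=1$ in $\mathrm{Re}(s)>0$. For $\mathrm{Re}(s)\ge0$,
\begin{equation}\label{lst}
m^+(s)=\frac{-s\big[(2\lambda-s)\,a\,w^*(\lambda)+(\lambda-s)\,b\,w^*(2\lambda)\big]}{D(s)}
\left(k(s)-\frac{sa}{\lambda-s}-\frac{sb}{2\lambda-s}\right),
\end{equation}
where the values at $s=0,\lambda,2\lambda,\tau_1$ are understood as limits, and
\begin{equation}\label{const}
a\,w^*(\lambda)=\frac{2(1-\rho)(\tau_1-\lambda)}{\tau_1},\qquad
b\,w^*(2\lambda)=\frac{2(1-\rho)(2\lambda-\tau_1)}{\tau_1}.
\end{equation}
Furthermore, with both sides infinite if $E(S^2)=\infty$,
\begin{equation}\label{mean}
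E(M_\infty)=\frac{\lambda E(S^2)}{2(1-\rho)}+E(S)-\frac{1-\phi_S(\lambda)}{\lambda}+\theta G,
\end{equation}
where
\begin{equation}\label{G}
G=\frac{\Gamma(2\lambda)w^*(2\lambda)-\Gamma(0)}{2(1-\rho)}+\Gamma(2\lambda)-\Gamma(\lambda).
\end{equation}
\end{theorem}

\begin{proof}
\emph{The transform.} For $t\ge0$, $\mu>0$ and $s\ne\mu$,
\[
\int_0^\infty e^{-s[t-x]^+}\mu e^{-\mu x}\,dx=\frac{\mu e^{-st}-se^{-\mu t}}{\mu-s}.
\]
Let $U\ge0$ be independent of $(S,A)$, with LST $u$. Apply this formula to the two terms of \eqref{dens}, with $t=U+y$ and $\mu=\lambda,2\lambda$. Since
$k(s)=\frac{\lambda}{\lambda-s}(\phi_S(s)-\theta g^*(s))+\frac{2\lambda}{2\lambda-s}\theta g^*(s)$, integrating over $y$ and $U$ gives
\begin{equation}\label{step}
E\big(e^{-s[U+S-A]^+}\big)=k(s)u(s)-\frac{s\,a\,u(\lambda)}{\lambda-s}-\frac{s\,b\,u(2\lambda)}{2\lambda-s}.
\end{equation}
For $U=0$ this is the second factor in \eqref{lst}. For $U=W$ the left-hand side is $w^*(s)$. By \eqref{parts}, $D(s)=-s\,h(s)$ with
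\[
h(s)=(2\lambda-s)B(s)-\lambda\theta g^*(s),
\]
so clearing denominators and dividing by $-s$ gives
\begin{equation}\label{lin}
h(s)w^*(s)=(2\lambda-s)\,a\,w^*(\lambda)+(\lambda-s)\,b\,w^*(2\lambda)=:L(s).
\end{equation}
By continuity, \eqref{lin} holds on all of $\mathrm{Re}(s)\ge0$. Hence the first factor in \eqref{lst} is $w^*(s)$, and \eqref{lst} follows from Lemma \ref{dec}.

\smallskip
\emph{The root and the constants.} We have $h(0)=2\lambda(1-\rho)>0$. On the positive axis $B\ge1-\rho$ and $|g^*|\le1$, so $h(s)\to-\infty$ as $s\to\infty$. Thus $h(\tau_1)=0$ for some real $\tau_1>0$. The polynomial $L$ has degree at most one, and \eqref{lin} gives $L(0)=h(0)$ and $L(\tau_1)=0$. Therefore
\begin{equation}\label{key}
h(s)w^*(s)=L(s)=2\lambda(1-\rho)\Big(1-\frac{s}{\tau_1}\Big),\qquad \mathrm{Re}(s)\ge0 .
\end{equation}
The right-hand side vanishes only at $\tau_1$, so neither $h$ nor $D$ has any other zero in $\mathrm{Re}(s)>0$. Evaluating $L$ at $\lambda$ and at $2\lambda$ gives \eqref{const}.

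Now $a=E\big(e^{-\lambda S}[1-\theta(1-2F_S(S))]\big)>0$, because $0<F_S(S)<1$ almost surely, and $b=2\lambda\theta\Gamma(2\lambda)$ has the sign of $\theta$. For $\theta\ne0$, \eqref{const} thus shows that $\tau_1$ is neither of the poles $\lambda,2\lambda$ of $k$. So it is the unique root of $k(s)=1$ in $\mathrm{Re}(s)>0$.

\smallskip
\emph{The mean.} We take right derivatives at $0$, allowing infinite values. By monotone convergence, $E(W)=-w^{*\prime}(0)$ and $B'(0)=\lambda E(S^2)/2$. Hence $h'(0)=\lambda^2E(S^2)-(1-\rho)-\lambda\theta\Gamma(0)$. From \eqref{key}, and from \eqref{step} with $U=0$,
\begin{align*}
E(W)&=\frac1{\tau_1}+\frac{h'(0)}{h(0)}
=\frac{\lambda E(S^2)-\theta\Gamma(0)}{2(1-\rho)}+\frac1{\tau_1}-\frac1{2\lambda},\\
E([S-A]^+)&=E(S)-\frac1\lambda+\frac a\lambda+\frac b{2\lambda}
=E(S)-\frac{1-\phi_S(\lambda)}{\lambda}+\theta\big(\Gamma(2\lambda)-\Gamma(\lambda)\big).
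\end{align*}
By \eqref{const}, $\frac1{\tau_1}-\frac1{2\lambda}=\frac{\theta\Gamma(2\lambda)w^*(2\lambda)}{2(1-\rho)}$. Adding the two lines proves \eqref{mean}.
\end{proof}

\begin{remark}
For $\theta\neq0$, formulas \eqref{lst}, \eqref{const} and $k(s)=1$ are equations (3), (4) and (5) of \cite{dim}. We state the result through $D$ and the product $b\,w^*(2\lambda)$ in order to cover $\theta=0$ as well. In that case $b=0$ and $\tau_1=2\lambda$, and \eqref{key} is the Pollaczek-Khinchine formula $w^*(s)=(1-\rho)/B(s)$.
\end{remark}

\subsection{The correction to the mean}
Assume $E(S^2)<\infty$, and abbreviate $g_j=g^*(j\lambda)$, $w_j=w^*(j\lambda)$ and $\gamma=g^{*\prime}(0)=\Gamma(0)$. In \cite[Theorem 2]{dim}, formula \eqref{mean} is stated with $G$ replaced by
\[
\widetilde G=\frac{g_2w_2\big(1-\rho-\lambda\theta\gamma+\lambda^2E(S^2)\big)+2\lambda w_1\big(g_1(\theta\gamma+\lambda E(S^2))-\theta\gamma\phi_S(\lambda)\big)}{4\lambda(1-\rho)^2}+\frac{g_2-2g_1}{2\lambda},
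\]
where we read the symbol $g'(0)$ printed there as $g^{*\prime}(0)$. The last fraction equals $\Gamma(2\lambda)-\Gamma(\lambda)$. Over the denominator $4\lambda(1-\rho)^2$, the first term of \eqref{G} has numerator $g_2w_2(1-\rho)-2\lambda\gamma(1-\rho)$. In its second summand substitute $2(1-\rho)=2aw_1+bw_2$, which follows from \eqref{const}. Subtraction then gives
\[
\widetilde G-G=\frac{\lambda E(S^2)(g_2w_2+2g_1w_1)+2(1-\theta)\gamma\,\phi_S(\lambda)w_1}{4(1-\rho)^2}>0 .
\]
The printed mean is therefore correct only for $\theta=0$.

Since $\Gamma$ is positive and strictly decreasing on $[0,\infty)$, and $w^*(2\lambda)\le1$, formula \eqref{G} gives $G<0$. So $E(M_\infty)$ lies below its value under independence when $\theta>0$, and above it when $\theta<0$. This is opposite to the trend reported in \cite[Section 5]{dim}, and agrees with the ordering results for waiting times in \cite{muller,badila}.

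\section{The minimum overlap time}\label{min}
Let $V_n=\min(W_n,W_{n+1})$ be the shorter of the overlaps of customer $n$ with its two neighbours. Its steady-state transform, given in \cite[Theorem 6]{dim} on the basis of \cite[Theorem 3.2]{boxpen}, needs no further integration.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, $V_n$ converges in distribution to a random variable $V_\infty$ with
\[
E(e^{-sV_\infty})=2w^*(s)-m^+(s)=w^*(s)\left(2-k(s)+\frac{sa}{\lambda-s}+\frac{sb}{2\lambda-s}\right).
\]
\end{corollary}
\begin{proof}
The pair $(V_n,M_n)$ is a rearrangement of $(W_n,W_{n+1})$, so $e^{-sV_n}+e^{-sM_n}=e^{-sW_n}+e^{-sW_{n+1}}$. Take expectations and let $n\to\infty$.
\end{proof}

\section{Numerical results}\label{num}
Take $\lambda=1$ and $S\sim\exp(2)$. Then $\Gamma(s)=\frac{2}{(2+s)(4+s)}$ and $B(s)=\frac{1+s}{2+s}$, so $\tau_1$ is the positive root of $(2-s)(1+s)(4+s)=2\theta s$. The proof of Theorem \ref{main} gives
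\[
E(W)=\frac1{\tau_1}-\frac\theta4,\qquad E([S-A]^+)=\frac16-\frac{\theta}{20}.
\]
Their sum is $E(M_\infty)$ and their difference is $E(V_\infty)$.
\begin{center}
\begin{tabular}{c|ccccc}
$\theta$ & $-1$ & $-0.5$ & $0$ & $0.5$ & $1$\\ \hline
$\tau_1$ & 2.222 & 2.111 & 2.000 & 1.889 & 1.778\\
$E(M_\infty)$ & 0.917 & 0.790 & 0.667 & 0.546 & 0.429\\
$E(V_\infty)$ & 0.483 & 0.407 & 0.333 & 0.263 & 0.196
\end{tabular}
\end{center}
The example also confirms, without using \eqref{G}, that a correction is needed. Lemma \ref{dec} implies $E(M_\infty)\ge2E([S-A]^+)$, and at $\theta=-1$ this bound is $13/30\approx0.433$. The coefficient $\widetilde G$ would give $E(M_\infty)\approx0.317$.

\end{document}
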